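\documentclass[12pt,a4paper]{article}
\usepackage{fullpage}
\usepackage{amssymb,amsmath,amsthm}

\def \C {\mathfrak{C}}
\renewcommand{\labelenumi}{(\roman{enumi})}

\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{proposition}{Proposition}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{example}{Example}

\begin{document}

\title{Approximate valuations on the lattice of embedded subsets}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Grabisch proved that for $n\geq3$ players, no nonzero game on the lattice of
embedded subsets is additive, that is, satisfies
$v(x\vee y)-v(y)=v(x)-v(x\wedge y)$ for all $x,y$. We ask how close to
additivity a nonzero game can come, allowing the left side to be the right
side multiplied by any factor between $1/\beta$ and $\alpha$. For every
$1\leq\beta\leq n$ we determine the best $\alpha$, up to absolute constant
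factors. When $\alpha=\beta$, the best factor is asymptotic to $n/(2\ln n)$.
For comparison, we show that the best factor for strictly monotone functions
is asymptotic to $\sqrt{n/2}$ on the partition lattice, and to $n/\ln n$ on
the worst finite upper semimodular lattices of height $n$.
\end{abstract}

\section{Introduction}
In a game in partition function form, as defined by Thrall and Lucas
\cite{thlu}, the worth $v(S,\pi)$ of a coalition $S$ depends on the whole
partition $\pi\ni S$ of the $n$ players. Grabisch \cite{gra} ordered the pairs
$(S,\pi)$ componentwise, added a bottom element, and obtained an upper
semimodular lattice $\C(n)_\bot$ of height $n$, the \emph{lattice of embedded
subsets}. One of his main findings is that for $n\geq 3$ the equations
\begin{equation}\label{eq:val}
v(x\vee y)-v(y)=v(x)-v(x\wedge y),\qquad x,y\in\C(n)_\bot,
\end{equation}
have only constant solutions \cite[Prop.~5]{gra}. Hence the only additive game
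is $v=0$.

This leaves open whether additivity fails narrowly or by a wide margin. One
might hope for a nonzero game in which the two sides of \eqref{eq:val} always
agree within a factor of 2, say. Let us call $v$ an
\emph{$(\alpha,\beta)$-valuation} if the left side is always the right side
multiplied by a factor in $[1/\beta,\alpha]$. The theorem of Grabisch excludes
the pair $(\alpha,\beta)=(1,1)$. Our purpose is to find how far it extends. We
obtain the following results.
\begin{enumerate}
\item The whole trade-off between the two factors. Let $A_n(\beta)$ be the
  infimum of the $\alpha\geq1$ for which some nonzero game is an
  $(\alpha,\beta)$-valuation. For all $n\geq3$ and $1\leq\beta\leq n$,
  \[
  A_n(\beta)\asymp n\Big(1+\frac{\ln n}{\beta}\Big)
  \ln\Big(1+\frac{e^{n/(2\beta)}}{\beta}\Big),
  \]
  where $\asymp$ denotes equality up to absolute constant factors. The lower
  bound is established in Section~\ref{sec:low}, games attaining it are built
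  in Section~\ref{sec:up}, and the two are combined in Section~\ref{sec:main}.
\item The best single factor. The threshold for the existence of a nonzero
  game in which the two sides of \eqref{eq:val} agree within a factor $K$ is
  \[
  K=\frac{n}{2\ln n-4\ln\ln n+O(1)}\qquad(n\to\infty).
  \]
\item A comparison with other lattices (Section~\ref{sec:part}). For strictly
  monotone functions on the partition lattice, the best factor is asymptotic
  to $\sqrt{n/2}$, with equality when $n\equiv2\pmod 4$. Its supremum over all
  finite upper semimodular lattices of height $n$ is asymptotic to $n/\ln n$.
  So $\C(n)_\bot$ is, within a factor $2+o(1)$, as far from having a strictly
  monotone valuation as such a lattice can be.
\item Particular classes of strictly monotone games (Section~\ref{sec:cla}).
  For submodular games ($\alpha=1$) the best $\beta$ is exactly $n-1$. For
  supermodular games ($\beta=1$) the best $\alpha$ has order $n^2\ln n$. It
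  has order $n^3$ for 3-monotone games, and also for belief functions.
\end{enumerate}

The way we relax \eqref{eq:val} is borrowed from the study of set functions.
On the Boolean lattice, its two halves are due to Lehmann, Lehmann and Nisan
\cite{lln} and to Bian et al.\ \cite{bian}. El Halabi and Jegelka \cite{ehj}
combine them, with reciprocal parameters, under the name of weak
DR-modularity. There the question of existence does not arise, since a finite
lattice has a strictly monotone valuation exactly when it is modular
\cite[Ch.~X]{bir}. The work of Kalton and Roberts \cite{kr} and of Feige et
al.\ \cite{fft} concerns a different problem, with additive errors on algebras
of sets. On partitions we use the rank and the entropy, which are classical
sources of metrics (see Monjardet \cite{mon}, Meil\u{a} \cite{mei} and Rossi
\cite{ros15}). As for embedded subsets, Rossi \cite{ros16} enlarged
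$\C(n)_\bot$ to a geometric lattice, and Alonso-Meijide et al.\ \cite{alo}
studied another order, which we do not consider. We know of no earlier
quantitative form of the theorem of Grabisch.

\section{Background on embedded subsets and valuations}\label{sec:back}
All lattices are finite. We write $a\prec b$ if $b$ covers $a$, and call such a
pair a \emph{cover}. For a real function $v$ and $a\leq b$, we put
$v[a,b]:=v(b)-v(a)$. The numbers $v[a,b]$ with $a\prec b$ are the
\emph{marginals} of $v$. In an upper semimodular lattice, $a\prec b$ implies
that $a\vee y=b\vee y$ or $a\vee y\prec b\vee y$, for every $y$.

Let $\Pi(n)$ be the lattice of partitions of $N:=\{1,\ldots,n\}$ ordered by
refinement, with bottom $\pi^\bot$. A \emph{matching} is a partition into
singletons and pairs. The lattice $\C(n)_\bot$ consists of an element $\bot$
and of the pairs $(S,\pi)$ with $S\in\pi\in\Pi(n)$, where
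$(S,\pi)\leq(S',\pi')$ if $S\subseteq S'$ and $\pi\leq\pi'$. We call $S$ the
\emph{coalition} of $(S,\pi)$, and write $s,s'$ for $|S|,|S'|$. A \emph{game}
is a real function on $\C(n)_\bot$ vanishing at $\bot$. We need the following
facts from \cite[Prop.~2]{gra}.
\begin{enumerate}
\item $(S,\pi)\wedge(S',\pi')$ is $(S\cap S',\pi\wedge\pi')$ if $S$ meets
  $S'$, and is $\bot$ if not. The supremum is obtained from $\pi\vee\pi'$ by
  uniting the blocks that contain $S$ and $S'$, and this union is its
  coalition.
\item The lattice is upper semimodular of height $n$. Its atoms are the
  elements $(\{i\},\pi^\bot)$. Its top $\top$ covers the elements
  $c_T:=(T,\{T,N\setminus T\})$, $\emptyset\neq T\subsetneq N$.
\item In a cover $(S,\pi)\prec(S',\pi')$, the partition $\pi'$ results from
  merging two blocks of $\pi$.
\end{enumerate}
We call a cover as in (iii) \emph{internal} if $S$ is one of the two merged
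blocks, and \emph{external} otherwise.

\begin{definition}
Let $\alpha,\beta\geq1$. A real function $v$ on a lattice $L$ is an
\emph{$(\alpha,\beta)$-valuation} if for all $x,y\in L$ there is
$\rho\in[1/\beta,\alpha]$ such that $v[y,x\vee y]=\rho\,v[x\wedge y,x]$. We
denote by $\kappa(L)$ the infimum of the $K\geq1$ such that $L$ has a strictly
monotone $(K,K)$-valuation.
\end{definition}
For monotone $v$, the definition amounts to the two conditions
\begin{align}
v[y,x\vee y]&\leq\alpha\,v[x\wedge y,x]\quad\text{for all }x,y,
\tag{$J_\alpha$}\\
v[x\wedge y,x]&\leq\beta\,v[y,x\vee y]\quad\text{for all }x,y.
\tag{$M_\beta$}
\end{align}
Thus $(J_1)$ is submodularity and $(M_1)$ is supermodularity. Both conditions,
as well as strict monotonicity, are preserved by averaging $v$ over a group of
automorphisms. When proving lower bounds on $\Pi(n)$ or $\C(n)_\bot$, we may
therefore suppose that $v$ is \emph{symmetric}, i.e., invariant under
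permutations of $N$. For upper bounds we use the following criteria.

\begin{proposition}\label{prop:loc}
Let $v$ be a monotone function on a lattice $L$.
\begin{enumerate}
\item $(J_\alpha)$ holds if $v[a\vee y,b\vee y]\leq\alpha\,v[a,b]$ for all
  $a\prec b$ and all $y$. In particular, it holds if $L$ is upper semimodular
  and all marginals lie in $[\epsilon,\alpha\epsilon]$ for some $\epsilon>0$.
\item $(M_\beta)$ holds if $v[x\wedge a,x]\leq\beta\,v[a,b]$ for all
  $a\prec b$ and all $x\leq b$.
\end{enumerate}
\end{proposition}
\begin{proof}
(i) Sum the hypothesis along a maximal chain from $x\wedge y$ to $x$.

(ii) Take a chain $y=y_0\prec\cdots\prec y_k=x\vee y$, apply the hypothesis to
$y_{l-1}\prec y_l$ and $x\wedge y_l$, and sum over $l$.
\end{proof}

On $\C(n)_\bot$, nothing is lost by considering only strictly monotone games.
\begin{proposition}\label{prop:sign}
Let $n\geq3$. If a nonzero game $v$ is an $(\alpha,\beta)$-valuation, then $v$
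or $-v$ is strictly monotone.
\end{proposition}
\begin{proof}
For every cover $a\prec b$ there is a set $T$ such that
\begin{equation}\label{eq:coat}
b\wedge c_T=a,\qquad b\vee c_T=\top.
\end{equation}
Indeed, if $b=(\{i\},\pi^\bot)$, take $T=N\setminus\{i\}$. Otherwise take
$T=N\setminus V$, where $V$ is a merged block other than the coalition of $a$.
Hence $v[a,b]$ has the same sign ($+$, $-$ or $0$) as $v[c_T,\top]$.

If $j\notin T\cup T'$, then $v[c_T,\top]$ and $v[c_{T'},\top]$ both have the
sign of $v(\{j\},\pi^\bot)$. This applies to any $T$ and a singleton
$T'\subseteq T$, and, since $n\geq3$, to any two singletons. So all marginals
have the same sign, which is not $0$ because $v\neq0$.
\end{proof}

\begin{example}
For $n=3$ and $1\leq\beta\leq2$ we have $A_3(\beta)=2/\beta$. Indeed, let $v$
be a symmetric, strictly monotone game that is an $(\alpha,\beta)$-valuation.
Put $a:=(\{1\},\pi^\bot)$ and
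$\delta:=v[c_{\{2,3\}},\top]=v[c_{\{1,2\}},\top]$. By $(J_\alpha)$, both
$v[\bot,a]$ and $v[a,c_{\{1\}}]$ are at least $\delta/\alpha$. By $(M_\beta)$,
their sum is at most $\beta\delta$. Hence $\alpha\beta\geq2$. Conversely, by
Proposition~\ref{prop:loc}, the game with values $0,1,2,2+2/\beta$ on the four
levels is a $(2/\beta,\beta)$-valuation.
\end{example}

\section{Partitions and semimodular lattices}\label{sec:part}
We begin with $\Pi(n)$, which serves both as a comparison and as an ingredient
for Section~\ref{sec:up}. For $\theta\in[0,1]$, put
\[
H(\pi):=\frac12\sum_{B\in\pi}|B|\log_2|B|,\qquad
w_\theta(\pi):=(1-\theta)(n-|\pi|)+\theta H(\pi),\qquad
\alpha_\theta:=1-\theta+\frac{\theta n}{2}.
\]
\begin{proposition}\label{prop:part}
Let $n\geq2$, and let $p$ be the largest odd integer not exceeding $n/2$.
\begin{enumerate}
\item The marginals of $w_\theta$ lie in $[1,\alpha_\theta]$, and $w_\theta$ is
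  an $(\alpha_\theta,n/(2\alpha_\theta))$-valuation.
\item Every strictly monotone $(\alpha,\beta)$-valuation on $\Pi(n)$ has
  $\alpha\beta\geq p$.
\item $\sqrt p\leq\kappa(\Pi(n))\leq\sqrt{n/2}$.
\end{enumerate}
\end{proposition}
\begin{proof}
(i) The block of $\pi$ containing a uniformly random player has entropy
$\log_2n-2H(\pi)/n$. The mutual information between the blocks of this player
in $\pi$ and in $\sigma$, given its block in $\pi\vee\sigma$, is nonnegative.
This says that $H$ is supermodular.

Merging blocks of sizes $k$ and $l$ increases $H$ by
$\frac{k+l}{2}h_2(\frac{k}{k+l})$, where $h_2$ is the binary entropy. As
$2\min(t,1-t)\leq h_2(t)\leq1$, the marginals of $H$ lie in $[1,n/2]$. So those
of $w_\theta$ lie in $[1,\alpha_\theta]$, which gives $(J_{\alpha_\theta})$.
Moreover $w_\theta[a,b]\leq H[a,b]\leq\frac{n}{2\alpha_\theta}w_\theta[a,b]$
for all covers, hence for all $a\leq b$. Therefore
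\[
w_\theta[\sigma\wedge\pi,\sigma]\leq H[\sigma\wedge\pi,\sigma]\leq
H[\pi,\sigma\vee\pi]\leq\frac{n}{2\alpha_\theta}\,w_\theta[\pi,\sigma\vee\pi].
\]

(ii) Restricting to a sublattice, we may suppose $n=2p$. We take $v$ symmetric
with $v(\pi^\bot)=0$, and denote by $f_l$ its value on matchings with $l$
pairs. Some $l\in\{1,\ldots,p\}$ has $f_l-f_{l-1}\leq f_p/p$. Split $N$ into
$p$ pairs, one of them being $\{j,k\}$. Since $p$ is odd, there is a partition
$y=\{U,V\}$ with $|U|=|V|=p$ which splits $\{j,k\}$ and none of the other
pairs. Let $x$ be the matching made of $\{j,k\}$ and $l-1$ of the other pairs.
Then $(J_\alpha)$ gives $v[y,\{N\}]\leq\alpha f_p/p$. Taking instead for $x$ a
perfect matching between $U$ and $V$, $(M_\beta)$ gives
$f_p\leq\beta\,v[y,\{N\}]$. Hence $\alpha\beta\geq p$.

(iii) This follows from (i) and (ii), since $\alpha_\theta$ ranges over
$[1,n/2]$.
\end{proof}

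\begin{proposition}\label{prop:semi}
The supremum of $\kappa(L)$ over all upper semimodular lattices $L$ of height
$n$ is $(1+o(1))\,n/\ln n$.
\end{proposition}
\begin{proof}
Let $h$ be the height function of $L$, let $K>1$, and put
$v:=(K/(K-1))^h$. For $a\prec b$ and $x\leq b$ we have
$v[x\wedge a,x]\leq v(b)=K\,v[a,b]$. The ratio of any two marginals is at most
$e^{n/(K-1)}$. For fixed $\epsilon>0$ and $K=(1+\epsilon)n/\ln n$, this is less
than $K$ when $n$ is large, and Proposition~\ref{prop:loc} gives
$\kappa(L)\leq K$.

Conversely, let $L$ be the geometric lattice of affine subspaces of
$\mathbb{F}_2^{n-1}$, the empty set included, and let $v$ be a strictly
monotone $(K,K)$-valuation. By averaging and subtracting a constant, we may
suppose that $v$ takes a single value $v_l$ at height $l$, with $v_0=0$. Put
$\delta:=v_n-v_{n-1}$. Condition $(J_K)$ with $y$ a hyperplane shows that all
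marginals are at least $\delta/K$. Condition $(M_K)$ for two distinct parallel
subspaces of height $l$ gives $v_{l+1}-v_l\geq v_l/K$ for $1\leq l<n$. If
$k:=\lceil K\rceil<n$, it follows that $v_k\geq\delta$ and
\[
K\delta\geq v_{n-1}\geq(1+1/K)^{n-1-k}\,\delta.
\]
Thus $n-1-k\leq(K+1)\ln K$, which also holds if $k\geq n$. Hence
$K\geq(1-o(1))n/\ln n$.
\end{proof}

\section{Lower bounds on $\C(n)_\bot$}\label{sec:low}
The idea is that two blocks $S,T$ of the same partition $\pi$ give elements
$(S,\pi)$ and $(T,\pi)$ whose infimum is $\bot$, although their supremum covers
both. Merging $S$ and $T$ must then gain a fraction $1/\beta$ of the whole
worth $v(T,\pi)$. Along a suitable chain this forces exponential growth, while
$(J_\alpha)$ keeps the marginals bounded.

In this section $n\geq4$, and $v$ is a symmetric, strictly monotone game that
is an $(\alpha,\beta)$-valuation. Put $m:=\lfloor n/2\rfloor-1$. For
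$0\leq l\leq m$, let $f_l:=v(\{i\},\mu)$, where $\mu$ is any matching with $l$
pairs in which $\{i\}$ is a block. We scale $v$ so that
\begin{equation}\label{eq:norm}
\min_{1\leq l\leq m}(f_l-f_{l-1})=1,\qquad\text{whence }f_l-f_0\geq l.
\end{equation}
A partition is called \emph{even} if at most one of its blocks has odd size.

\begin{proposition}\label{prop:even}
Let $S,T$ be distinct blocks of an even partition $\pi$, with $|S|\geq2$, and
let $\pi'$ be obtained by merging them. Then $v(S,\pi)\geq m$ and
$v(S\cup T,\pi')-v(S,\pi)\leq\alpha$.
\end{proposition}
\begin{proof}
There is a matching $\mu\leq\pi$ with $m+1$ pairs, one of which, say $\{i,j\}$,
lies in $S$. Splitting this pair shows that $v(S,\pi)\geq f_m\geq m$.

Choose $k\in T$, and $l\leq m$ with $f_l-f_{l-1}=1$. At least $m-1$ pairs of
$\mu$ avoid $i,j,k$. Let $\nu$ be the matching formed by $l-1$ of them and by
$\{j,k\}$. For $x=(\{i\},\nu)$ and $y=(S,\pi)$, we have
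$v[x\wedge y,x]=f_l-f_{l-1}=1$ and $x\vee y=(S\cup T,\pi')$. It remains to
apply $(J_\alpha)$.
\end{proof}

\begin{proposition}\label{prop:grow}
Let $\pi$ be an even partition having $p\geq2$ pairs $P_1,\ldots,P_p$ among its
blocks, and suppose that $v(P_l,\pi)\geq D>0$ for all $l$. Then
$z:=\alpha\beta/D$ satisfies
\[
z\geq1\qquad\text{and}\qquad p\leq3z+\beta\ln z.
\]
\end{proposition}
\begin{proof}
Let $\pi_l$ be obtained from $\pi$ by merging $P_1,\ldots,P_l$ into a block
$S_l$. It is even. Put $X_l:=v(S_l,\pi_l)$, and
$Y_l:=v(P_{l+1},\pi_l)\geq D$ for $l<p$. The elements $(S_l,\pi_l)$ and
$(P_{l+1},\pi_l)$ have infimum $\bot$ and supremum $(S_{l+1},\pi_{l+1})$. So
$(M_\beta)$ and two applications of Proposition~\ref{prop:even} give
\begin{equation}\label{eq:rec}
Y_l/\beta\leq X_{l+1}-X_l\leq\alpha,\qquad X_{l+1}-Y_l\leq\alpha.
\end{equation}
In particular $D\leq Y_l\leq\alpha\beta=zD$, so $z\geq1$.

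Let $k:=\lceil z\rceil+1$. If $p\leq k$, then $p\leq z+2\leq3z$ and we are
done. Suppose $p>k$. Since $X_1\geq D$ and each step adds at least $D/\beta$,
we have $X_k\geq D+zD/\beta=D+\alpha$. By \eqref{eq:rec},
$Y_l\geq X_{l+1}-\alpha\geq X_l-\alpha$, and therefore
$X_{l+1}-\alpha\geq(1+1/\beta)(X_l-\alpha)$. Iterating from $l=k$,
\[
(1+1/\beta)^{p-k}D\leq X_p-\alpha\leq Y_{p-1}\leq zD.
\]
Using $\ln(1+1/\beta)\geq1/(\beta+1)$ and $\ln z\leq z-1$, we obtain
\[
p\leq k+(\beta+1)\ln z\leq2z+1+\beta\ln z\leq3z+\beta\ln z.\qedhere
\]
\end{proof}

Proposition~\ref{prop:even} always allows $D=m$. A larger $D$ is available when
$\beta$ is small, or when $v$ is \emph{3-monotone}, which means that for all
$x_1,x_2,x_3$, not necessarily distinct,
\[
v(x_1\vee x_2\vee x_3)\geq\sum_iv(x_i)-\sum_{i<j}v(x_i\wedge x_j)
+v(x_1\wedge x_2\wedge x_3).
\]

\begin{proposition}\label{prop:cube}
Let $n\geq16$. The hypothesis of Proposition~\ref{prop:grow} holds for some
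$\pi$ with $p\geq n/5$ and $D=n\ln n/(16\beta)$. If $v$ is 3-monotone, it also
holds with $D=n^2/64$.
\end{proposition}
\begin{proof}
Choose $d$ with $n/4<2^d\leq n/2$, so that $d\geq\frac12\ln n$ and
$n/8<2^{d-1}\leq m$. Identify a set $Q$ of $2^d$ players with $\mathbb{F}_2^d$.
For a linear subspace $Z$ of $Q$, let $\sigma_Z$ be the partition of $N$ into
the cosets of $Z$ and the singletons outside $Q$. For $i\notin Q$, the map
$Z\mapsto(\{i\},\sigma_Z)$ preserves infima and suprema. By symmetry,
$\gamma_l:=v(\{i\},\sigma_Z)$ depends only on $l=\dim Z$.

When $Z$ is a line, $\sigma_Z$ is a matching with $2^{d-1}$ pairs. So
$\gamma_1-\gamma_0\geq2^{d-1}$ by \eqref{eq:norm}. For $l<d$, apply
$(M_\beta)$ to a line and to a subspace of dimension $l$ not containing it.
This gives $\gamma_{l+1}-\gamma_l\geq2^{d-1}/\beta$, and hence
$\gamma_d\geq d\,2^{d-1}/\beta\geq n\ln n/(16\beta)$.

Between two nested subspaces of dimensions $l-1$ and $l+1$ lie three subspaces
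of dimension $l$. If $v$ is 3-monotone, this gives
$\gamma_{l+1}\geq3\gamma_l-2\gamma_{l-1}$. The differences
$\gamma_{l+1}-\gamma_l$ then at least double at each step, and
$\gamma_d\geq4^{d-1}\geq n^2/64$.

Finally, let $\pi$ consist of $Q$, of $p=\lfloor n/2\rfloor-2^{d-1}\geq n/5$
pairs $P_l$, and of at most one singleton. It is even, and
$v(P_l,\pi)\geq v(\{i\},\sigma_Q)=\gamma_d$ for $i\in P_l$.
\end{proof}

\section{Construction of nearly additive games}\label{sec:up}
The proof of Proposition~\ref{prop:grow} suggests a game which grows linearly
at first, and exponentially after some threshold $\tau$. We build it as a
combination of two games $v_1$ and $v_2$.

Fix $n\geq3$, a real $\beta\in[1,n]$ and an integer $\tau\in[0,n]$. If
$\tau<n$, we assume $\beta\geq2$. Put
\[
w:=n+w_{1/\beta},\qquad W:=2n\Big(1+\frac{\ln n}{\beta}\Big),\qquad
G:=2+\frac{\tau+2}{\beta}.
\]
We have $n\leq w\leq W$. By Proposition~\ref{prop:part}, $w$ satisfies
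$(M_\beta)$ on $\Pi(n)$, and its marginals lie between $1$ and
$1+n/(2\beta)\leq W/\beta$. Define $g(0):=0$, $g(1):=1$, and
$g(s):=\min\{2+(s-2)/\beta,\,G\}$ for $s\geq2$. The increments of $g$ lie in
$[1/\beta,1]$ up to $s=\tau+4$, and vanish afterwards. The first game is
\[
v_1(S,\pi):=g(s)\,w(\pi).
\]

If $\tau=n$, we put $v_2:=0$ and $\Psi:=1$. If $\tau<n$, we put
$q:=(1-1/\beta)^{-1/2}$ and $\Psi:=q^{n-\tau}$. Writing $t_+:=\max(t,0)$, we
then define
\[
\phi(\pi):=\sum_{B\in\pi}(|B|-2)_+,\qquad
\psi(\pi):=q^{(\phi(\pi)-\tau)_+},\qquad
v_2(S,\pi):=\min(s,2)\,\big(\psi(\pi)-1\big).
\]
Merging two blocks increases $\phi$ by the number of non-singletons among them.
Also
\begin{equation}\label{eq:q}
1\leq\psi\leq\Psi,\qquad\beta(q^2-1)=q^2,\qquad2\beta(q-1)\geq1.
\end{equation}
Both games are nonnegative and monotone.

Call a cover $(S,\pi)\prec(S',\pi')$ \emph{saturated} if it is internal,
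$s\geq2$ and $s'>\tau+4$. Such covers exist only if $\tau<n$, and they satisfy
$\phi(\pi)\geq s'-4>\tau$. We show that $v_1$ meets the criterion for
$(M_\beta)$ on all other covers, and that $v_2$ meets it with room to spare on
the saturated ones.

\begin{proposition}\label{prop:meet}
Let $a=(S,\pi)\prec b=(S',\pi')$, and let $x=(R,\sigma)\leq b$.
\begin{enumerate}
\item If the cover is not saturated, then
  $v_1[x\wedge a,x]\leq\beta\,v_1[a,b]$.
\item We always have $v_2[x\wedge a,x]\leq\beta\,v_2[a,b]$. If the cover is
  saturated, then $v_2[x\wedge a,x]\leq\beta\,v_2[a,b]-\frac12$.
\end{enumerate}
\end{proposition}
\begin{proof}
The formulas for $v_1$ and $v_2$ give $0$ on an empty coalition. So their
values at $x\wedge a$ can be computed from $(R\cap S,\sigma\wedge\pi)$, even
when $R\cap S=\emptyset$.

(i) We first check that
\[
g(|R|)-g(|R\cap S|)\leq\beta\,\big(g(s')-g(s)\big).
\]
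For an external cover both sides vanish. If $s'\leq\tau+4$, the left side is at
most $s'-s$ and the right side is at least $s'-s$. In the remaining case $s=1$
and $s'>\tau+4$. Then $\tau<n$, so $\beta\geq2$, and the right side is
$\beta(G-1)\geq G$.

Combining this with $(M_\beta)$ for $w$ and with $\sigma\vee\pi\leq\pi'$, we
get
\begin{align*}
v_1[x\wedge a,x]
&=g(|R|)\,w[\sigma\wedge\pi,\sigma]
+\big(g(|R|)-g(|R\cap S|)\big)\,w(\sigma\wedge\pi)\\
&\leq\beta\,g(s')\,w[\pi,\pi']+\beta\,\big(g(s')-g(s)\big)\,w(\pi)
=\beta\,v_1[a,b].
\end{align*}

(ii) We may suppose $\tau<n$. If $\phi(\pi)\leq\tau$, or if the cover is
internal with $s=1$, then the cover is not saturated and
$v_2(a)\leq v_2(b)/2$. Hence $v_2[x\wedge a,x]\leq v_2(b)\leq\beta\,v_2[a,b]$.

In all other cases $\phi(\pi)>\tau$, and $\chi:=\min(s,2)$ equals
$\min(s',2)$. Putting $\delta:=\phi(\pi')-\phi(\pi)\in\{0,1,2\}$, we have
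\[
v_2[a,b]=\chi\,(q^\delta-1)\,\psi(\pi).
\]
If $\delta=2$, then \eqref{eq:q} gives
$\beta\,v_2[a,b]=\chi q^2\psi(\pi)=v_2(b)+\chi$, and both assertions follow.

Suppose $\delta\leq1$. Then one of the merged blocks is a singleton
$\{j\}\neq S$. We have $R\cap S=R\setminus\{j\}$, and $\sigma\wedge\pi$ is
obtained from $\sigma$ by isolating $j$. Isolating $j$ lowers $\phi$ by 1 if
its block has at least three elements, and leaves $\phi$ unchanged otherwise.
As $\sigma\leq\pi'$, it follows that
$\phi(\sigma)-\phi(\sigma\wedge\pi)\leq\delta$. Moreover, if the cover is
internal, then $\chi=2$ and $\delta=1$, so that by \eqref{eq:q}
\begin{equation}\label{eq:int}
\beta\,v_2[a,b]\geq\psi(\pi)\geq1.
\end{equation}
Two cases remain.
\begin{itemize}
\item $j\notin R$ or $|R|\geq3$. Then $\min(|R|,2)=\min(|R\cap S|,2)\leq\chi$,
  so
  \[
  v_2[x\wedge a,x]\leq\chi\,(q^\delta-1)\,\psi(\sigma\wedge\pi)\leq v_2[a,b]
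  \leq\tfrac12\beta\,v_2[a,b].
  \]
  For a saturated cover this is at most $\beta\,v_2[a,b]-\frac12$, by
  \eqref{eq:int}.
\item $j\in R$ and $|R|\leq2$. Then the cover is internal and
  $\psi(\sigma)=\psi(\sigma\wedge\pi)\leq\psi(\pi)$. By \eqref{eq:int},
  $v_2[x\wedge a,x]=\psi(\sigma)-1\leq\beta\,v_2[a,b]-1$.\qedhere
\end{itemize}
\end{proof}

\begin{proposition}\label{prop:cons}
The game $v:=v_1+2GWv_2$ is a strictly monotone $(\alpha,\beta)$-valuation,
with
\[
\alpha=\frac{W}{\beta}\,(\tau+6G\Psi).
\]
\end{proposition}
\begin{proof}
We use Proposition~\ref{prop:loc}. The criterion for $(M_\beta)$ is trivial if
$a=\bot$ or $x=\bot$. Otherwise it follows from Proposition~\ref{prop:meet},
because on a saturated cover the term $v_1[x\wedge a,x]\leq GW$ is compensated
by $2GW\cdot\frac12$.

We turn to the marginals. Call a cover $a\prec b$ \emph{initial} if $a=\bot$,
or if it is internal with $s=1$. For an initial cover,
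\[
n\leq v_1[a,b]\leq v[a,b]\leq v(\top)\leq GW+4GW(\Psi-1)\leq4GW\Psi
\leq\alpha n,
\]
where the last step uses $\beta\leq n$. For any other cover, we have
$\min(s,2)=\min(s',2)$ and $g(s')-g(s)\leq(\tau+2)/\beta$. Hence
\[
1\leq v_1[a,b]\leq\frac{W}{\beta}(G+\tau+2),\qquad
0\leq v_2[a,b]\leq\frac{2\Psi}{\beta},
\]
the last bound because $\psi(\pi)\geq q^{-2}\psi(\pi')=(1-1/\beta)\psi(\pi')$
when $\tau<n$. As $G\geq2$ and $\Psi\geq1$, we get $1\leq v[a,b]\leq\alpha$. In
particular $v$ is strictly monotone.

Now let $a\prec b$ and $a\vee y\prec b\vee y$. The above bounds give
$v[a\vee y,b\vee y]\leq\alpha\,v[a,b]$, unless the second cover is initial and
the first is not. In that event $a\neq\bot$, and $a\vee y$ has a singleton
coalition $\{i\}$, which is then also the coalition of $a$. Since $a\prec b$ is
not initial, $b$ has coalition $\{i\}$ too. Then so has
$b\vee y=b\vee(a\vee y)$, and the second cover is external, a contradiction.
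By semimodularity, this proves $(J_\alpha)$.
\end{proof}

\section{The optimal factors on $\C(n)_\bot$}\label{sec:main}
We can now state the main result. Put
\[
\xi:=\frac{e^{n/(2\beta)}}{\beta},\qquad\Lambda:=\ln(1+\xi),\qquad
\Phi(n,\beta):=n\Big(1+\frac{\ln n}{\beta}\Big)\Lambda=\frac{W\Lambda}{2}.
\]
\begin{theorem}\label{th:main}
There are absolute constants $C_1,C_2>0$ such that for all $n\geq3$ and
$1\leq\beta\leq n$,
\[
C_1\,\Phi(n,\beta)\leq A_n(\beta)\leq C_2\,\Phi(n,\beta).
\]
\end{theorem}
\begin{proof}
For fixed $n$, both $\Phi(n,\beta)$ and $A_n(\beta)$ are bounded above and
bounded away from $0$ on $1\leq\beta\leq n$ (for $A_n$, use $A_n\geq1$ and
Proposition~\ref{prop:cons} with $\tau=n$). So we may suppose that $n$ is
large.

\emph{Lower bound.} Let a nonzero game be an $(\alpha,\beta)$-valuation. By
Proposition~\ref{prop:sign} and averaging, we may work under the assumptions of
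Section~\ref{sec:low}. Apply Proposition~\ref{prop:grow} to a matching with
$p=\lfloor n/2\rfloor$ pairs, with $D=m$ as Proposition~\ref{prop:even} allows.
This gives $n/2\leq4z+\beta\ln z$. With $u:=z/\beta=\alpha/m$, we obtain
\[
\xi\leq ue^{4u}\leq(e^u-1)e^{4u}\leq e^{5u}-1.
\]
Hence $\alpha\geq m\Lambda/5\geq n\Lambda/25$, which suffices when
$\beta\geq\ln n$.

If $\beta<\ln n$, apply Proposition~\ref{prop:grow} again, with $p\geq n/5$ and
$D=n\ln n/(16\beta)$ from Proposition~\ref{prop:cube}. If we had $z\leq n/20$,
then $n/5\leq3n/20+\ln^2n$, which is false for large $n$. Therefore
\[
\alpha=\frac{zD}{\beta}\geq\frac{n^2\ln n}{320\,\beta^2}.
\]
Since $\Lambda\leq n/(2\beta)+\ln2\leq2n/\beta$, we have
$\Phi\leq4n^2\ln n/\beta^2$ in this range, and the lower bound follows.

\emph{Upper bound.} We choose $\tau$ in Proposition~\ref{prop:cons} so that
$\alpha=O(W\Lambda)$. If $\beta\leq\sqrt n$, take $\tau=n$. Then $\Psi=1$ and
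$\alpha=O(Wn/\beta)$. This suffices, because
$\ln\beta\leq\beta/e\leq n/(e\beta)$ gives
$\Lambda\geq\ln\xi\geq(\frac12-\frac1e)\,n/\beta$.

If $\beta>\sqrt n$, then $\beta\geq2$ and
$\ln q\leq\frac1{2\beta}+\frac1{2\beta^2}\leq\frac1{2\beta}+\frac1{2n}$. Hence
$\Psi\leq2e^{(n-\tau)/(2\beta)}$, and we distinguish two cases.
\begin{itemize}
\item $\xi\leq1$. Take $\tau=0$. Then $G\leq3$ and $\Psi\leq2\beta\xi$, so
  $\alpha\leq36W\xi\leq72W\Lambda$.
\item $\xi>1$. Take
  $\tau=\lceil2\beta\ln\xi\rceil=\lceil n-2\beta\ln\beta\rceil$. Then
  $\Psi\leq2\beta$, $\tau/\beta\leq2\Lambda+1$ and $G\leq2\Lambda+4$. So
  $\alpha\leq W(26\Lambda+49)$, which is $O(W\Lambda)$ as
  $\Lambda\geq\ln2$.\qedhere
\end{itemize}
\end{proof}

\begin{corollary}\label{cor:kappa}
As $n\to\infty$,
\[
\kappa(\C(n)_\bot)=\frac{n}{2\ln n-4\ln\ln n+O(1)}.
\]
\end{corollary}
\begin{proof}
Fix a real $t$, and put $\beta:=n/(2\ln n-4\ln\ln n+2t)$. Then
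$\xi=(2+o(1))e^t/\ln n$ tends to $0$, so $\Phi(n,\beta)=(4+o(1))e^t\beta$. If
$4C_2e^t<1$, then $A_n(\beta)<\beta$ for large $n$, and
$\kappa(\C(n)_\bot)\leq\beta$ by Proposition~\ref{prop:sign}. If $4C_1e^t>1$,
then $A_n(\beta)>\beta$ for large $n$, and $\kappa(\C(n)_\bot)\geq\beta$.
\end{proof}

On $\Pi(n)$ the trade-off is simply $\alpha\beta\approx n/2$. On $\C(n)_\bot$
it changes nature near $\beta=n/(2\ln n)$. Indeed, for $\beta=\eta\,n/\ln n$
with $\eta>0$ fixed and $n\to\infty$, Theorem~\ref{th:main} shows that
$A_n(\beta)$ has order
\[
n\ln n\ \text{ if }\eta<\tfrac12,\qquad
n\ln\ln n\ \text{ if }\eta=\tfrac12,\qquad
n^{1/(2\eta)}\ln n\ \text{ if }\eta>\tfrac12.
\]

\section{Submodular games, supermodular games and belief functions}
\label{sec:cla}
We finish with the classes of games considered in \cite{gra}. Recall that a
\emph{unanimity game} is the indicator function of a set $\{x:x\geq y\}$ with
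$y\neq\bot$. By a result of Barth\'elemy \cite{bar} (see
\cite[Prop.~9]{gra}), a convex combination of unanimity games is a \emph{belief
function}, that is, a monotone game with $v(\top)=1$ which is $k$-monotone for
every $k\geq2$.

\begin{proposition}\label{prop:cla}
Let $n\geq3$, and consider only strictly monotone games.
\begin{enumerate}
\item A submodular game satisfying $(M_\beta)$ exists if and only if
  $\beta\geq n-1$.
\item The infimum of the $\alpha$ for which some supermodular game satisfies
  $(J_\alpha)$ has order $n^2\ln n$.
\item If $n\geq16$, every 3-monotone game satisfying $(J_\alpha)$ has
  $\alpha\geq n^3/1280$. On the other hand, some belief function satisfies
  $(J_\alpha)$ with $\alpha=n^3$.
\end{enumerate}
\end{proposition}
\begin{proof}
(i) The height function $h$ is submodular. It satisfies $(M_{n-1})$, since
$h[x\wedge y,x]\leq n-1$ and $h[y,x\vee y]\geq1$ for incomparable $x,y$.
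Conversely, let $v$ be submodular. By \eqref{eq:coat}, its least marginal
$\epsilon$ is of the form $v[c_T,\top]$. The element $c_{N\setminus T}$ has
height $n-1$ and is a complement of $c_T$. So $(M_\beta)$ gives
$(n-1)\epsilon\leq v(c_{N\setminus T})\leq\beta\epsilon$.

(ii) This is Theorem~\ref{th:main} with $\beta=1$, together with
Proposition~\ref{prop:sign}.

(iii) A 3-monotone game is supermodular, and remains 3-monotone after
averaging. So Propositions~\ref{prop:grow} and~\ref{prop:cube} apply with
$\beta=1$ and $D=n^2/64$. They give $n/5\leq3z+\ln z\leq4z$, whence
$\alpha=zD\geq n^3/1280$.

For the converse, consider
\[
v(S,\pi):=s\,\Big(1+\sum_{B\in\pi}\binom{|B|}{2}\Big).
\]
This is the sum of the indicator functions of the conditions ``$i\in S$'' and
``$i\in S$, and $j,k$ share a block of $\pi$'', over all players $i$ and all
pairs $\{j,k\}$. Each condition defines a nonempty up-set closed under infima,
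hence a unanimity game. Thus $v/v(\top)$ is a belief function. All marginals of
$v$ lie between $1$ and $v(\top)\leq n^3$, and Proposition~\ref{prop:loc}
applies.
\end{proof}

\section{Concluding remarks}
For games in partition function form ordered as in \cite{gra}, our results have
the following meaning.
\begin{itemize}
\item The absence of additive games cannot be repaired by tolerating a bounded
  factor. Every nonzero game needs a factor of at least $(1-o(1))\,n/(2\ln n)$,
  and an explicit game shows that this cannot be improved.
\item Partitions alone do not account for this. The interval above any atom of
  $\C(n)_\bot$ is isomorphic to $\Pi(n)$ \cite{gra}, and the enlarged lattice
  of Rossi, in which the empty coalition is allowed with every partition, is
  isomorphic to $\Pi(n+1)$ \cite{ros16}. Both need only a factor of about
  $\sqrt{n/2}$. The larger factor comes from giving all pairs of disjoint
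  coalitions the same infimum $\bot$.
\item Submodularity costs only a logarithmic factor over the optimum, whereas
  supermodularity and 3-monotonicity each cost a further factor of about $n$,
  up to logarithms. Monotonicity of higher order costs at most a constant
  factor more.
\end{itemize}
We have not determined the best constants in Theorem~\ref{th:main}, nor the
$O(1)$ term in Corollary~\ref{cor:kappa}.

\end{document}
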